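\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator*{\Res}{Res}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\begin{center}
{\LARGE\bf Inversion of meromorphic characteristic functions\\[3pt] up to the critical order $3/2$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrule
\bigskip

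\noindent{\bf Abstract.}
We consider infinite convolutions of shifted exponential laws, each of which may be mixed with an atom at its left endpoint, with rates $a_n\to\infty$. Their moment generating functions $M$ are meromorphic. We prove that if $\liminf_{s\to\infty}s^{-3/2}\log M(-s)=0$, and in particular if $n=o(a_n^{3/2})$, then on the whole interior of the support the density is the sum of the series of residues, with its terms suitably grouped. The poles need not be simple, separated or regularly distributed. The condition is sharp: for every $c>0$ there is an example with $n\sim ca_n^{3/2}$ in which every grouping diverges everywhere. For the corresponding convolutions of Laplace laws the grouped expansion holds off the origin when $n=o(a_n\log a_n)$, and this is sharp as well.

\bigskip
\noindent\hrule

\section{Introduction}

When a characteristic function has the form $\varphi(t)=M(it)$ with $M$ meromorphic, it is natural to look for the density by adding the residues of $-M(z)e^{-xz}$. Two classical laws show what can happen. The Gumbel law has $M(z)=\Gamma(1-z)$, and the residues give its density on the whole line:
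\[
f_1(x)=\exp(-x-e^{-x})=\sum_{n=1}^\infty\frac{(-1)^{n-1}}{(n-1)!}\,e^{-nx},\qquad x\in\R .
\]
The law with $M(z)=\Ai(0)/\Ai(-z)$ occurs in the study of Chernoff's distribution (Groeneboom \cite{Gr}, Balabdaoui and Wellner \cite{BW}). If $-\alpha_n$ are the zeros of the Airy function, its density satisfies
\[
f_2(x)=\sum_{n=1}^\infty\frac{\Ai(0)}{\Ai'(-\alpha_n)}\,e^{-\alpha_nx},\qquad x>0 .
\]
This law also has support $\R$, but its series diverges for $x<0$. In both cases $1/M$ is entire with positive zeros. Its order is $1$ in the first case and $3/2$ in the second.

Ferreiro-Castilla and Utzet \cite{FU} studied $M=h/g$, where $g$ and $h$ are entire of order less than $1$, with $g(0)=h(0)=1$ and simple positive zeros $a_n<b_n$. Their main result \cite[Theorem 4.1]{FU} is the formula
\begin{equation}\label{FU}
f(x)=-\sum_{n=1}^\infty\frac{h(a_n)}{g'(a_n)}\,e^{-a_nx},\qquad x>0 .
\end{equation}
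Their contour argument gives the convergence of a subsequence of the partial sums, and (\ref{FU}) has to be read in this sense, that is, with grouped terms. Indeed, we show in Section \ref{ex-group} that under their hypotheses the individual terms may be unbounded for every $x$.

The purpose of this paper is to find how far the expansion extends. We allow multiple poles and any $a_n<b_n\le\infty$, $a_n\to\infty$, for which the variance $\sum(a_n^{-2}-b_n^{-2})$ is finite. Theorem \ref{main} states that if
\[
L=\liminf_{s\to\infty}\frac{\log M(-s)}{s^{3/2}}<\infty ,
\]
then the grouped series converges to the density for
\[
x>\liminf_{s\to\infty}\frac{Ls^{3/2}-\log M(-s)}{s}.
\]
When $L=0$ this range is the whole interior of the support. That case includes all such quotients of order less than $3/2$. It also includes all those with $\sum(a_n^{-3/2}-b_n^{-3/2})<\infty$, which may have infinite order. On the other hand, every grouping may diverge everywhere when $L$ is positive and arbitrarily small.

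For symmetric zeros $\pm a_n$, the expansion is treated in \cite[Remark 4.3 and Theorem 4.4]{FU} for orders less than $1$, and for $h\equiv1$ when $n/a_n$ has a finite positive limit. Theorem \ref{sym} covers all symmetric quotients with $a_n<b_n$ and finite variance. It gives the grouped expansion for $|x|>\pi\kappa/2$, where $\kappa=\liminf_{t\to\infty}(-\log|\varphi(t)|)/(t\log t)$, and the constant $\pi/2$ is the best possible. For $h\equiv1$ we also determine the exact abscissa of grouped convergence and allow zeros of both signs without symmetry. Unsymmetric two-sided quotients with a nonconstant numerator are not treated.

These laws have a long history. For $h\equiv1$ their densities are the P\'olya frequency functions of Schoenberg, for which the residues give an asymptotic expansion as $x\to\infty$ (see Hirschman and Widder \cite{HW}). Quotients were used as transforms of convolution kernels by Tanno \cite{Ta} and by Ditzian and Jakimovski \cite{DJ}. Convergent expansions were obtained by Kent \cite{Ke} for diffusion hitting times. When zeros and poles interlace, the coefficients are positive, a fact exploited by Kuznetsov, Kyprianou and Pardo \cite{KKP}. Fontinha, Buescu and Ramalho \cite{FBR} have recently studied the related problem of crossing one vertical line of poles. The grouping of terms in a Dirichlet series is classical: see Bernstein \cite{Be} for exponents of finite density, and Schwartz \cite{Sc} for $\sum1/a_n<\infty$. We have not found the two thresholds above in this literature.

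The usual proofs integrate over circles or vertical lines on which $M$ is known to be small. No such estimate is available under our hypotheses, so we let the contour follow a component of the set $\{|M(z)e^{-x_0z}|<1\}$. If this component comes close to the real axis, we construct a contour of controlled weighted length by the length--area argument of Gross's star theorem (see \cite{Ne}). If it does not, a formula of Carleman type forces $M$ to grow. This second step is in the spirit of the $\cos\pi\rho$ theorem of Kjellberg \cite{Kj} and of the Denjoy--Carleman--Ahlfors theorem.

\section{The characteristic functions}

Let $0<a_1\le a_2\le\cdots$ tend to infinity, let $a_n<b_n\le\infty$, and assume
\begin{equation}\label{var}
\sum_{n=1}^\infty\big(a_n^{-2}-b_n^{-2}\big)<\infty ,
\end{equation}
with $1/\infty=0$. The $b_n$ need not be monotone. For $d\in\R$ we consider the two cases
\[
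\text{(a)}\quad M(z)=e^{dz}\prod_{n=1}^\infty\frac{1-z/b_n}{1-z/a_n}\,e^{z/b_n-z/a_n},
\qquad\qquad
\text{(b)}\quad M(z)=\prod_{n=1}^\infty\frac{1-z^2/b_n^2}{1-z^2/a_n^2}.
\]
Put $\ell=d-\sum(a_n^{-1}-b_n^{-1})\in[-\infty,\infty)$ in case (a), and $\ell=0$ in case (b). The setting of (\ref{FU}) falls under (a), with $\sum 1/a_n<\infty$ and $\ell=0$.

Let $\eta(t)=\#\{n:a_n\le t<b_n\}$, so that (\ref{var}) means $\int_0^\infty\eta(t)t^{-3}dt<\infty$. The logarithm of the $n$th factor in (a) is $\int_{a_n}^{b_n}z^2t^{-2}(t-z)^{-1}dt$, and (b) is the product of (a) at $z$ and at $-z$. Hence both products converge to meromorphic functions whose zeros and poles are real. Off the real axis, and on the real interval around $0$ up to the first points $a_1$ (in case (a)) or $\pm a_1$ (in case (b)), we have $M=e^F$, where
\begin{equation}\label{F}
\text{(a)}\quad F(z)=dz+\int_0^\infty\frac{z^2\,\eta(t)}{t^2(t-z)}\,dt,
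\qquad\qquad
\text{(b)}\quad F(z)=\int_0^\infty\frac{2z^2\,\eta(t)}{t(t^2-z^2)}\,dt .
\end{equation}
The following construction is standard; compare \cite{Ta} and \cite[Section 2]{FU}.

\begin{proposition}\label{exist}
The function $\varphi(t)=M(it)$ is the characteristic function of a random variable $X$. In case (b), $X$ is symmetric. In case (a), the left endpoint of its support is
\[
\ell=-\lim_{s\to\infty}s^{-1}\log M(-s).
\]
\end{proposition}

\begin{proof}
Take independent $X_n$ with laws $\frac{a_n}{b_n}\delta_0+(1-\frac{a_n}{b_n})\mathrm{Exp}(a_n)$. Their variances are $a_n^{-2}-b_n^{-2}$, so $X=d+\sum(X_n-\E X_n)$ converges, and its characteristic function is that of case (a). The difference of two independent copies gives (b). In case (a), analyticity gives $M(z)=\E e^{zX}$ for $\Re z<a_1$, so $-s^{-1}\log M(-s)$ tends to the essential infimum of $X$. By (\ref{F}) and monotone convergence this limit is $d-\int\eta(t)t^{-2}dt=\ell$.
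\end{proof}

The function $\varphi$ need not be integrable, so we invert it along the ray $\Lambda=\{re^{i\pi/4}:r\ge0\}$.

\begin{proposition}\label{inv}
There is a nonincreasing real function $\ell(r)$, with limit $\ell$ at infinity, such that
\begin{equation}\label{sector}
\log|M(z)|\le\ell(|z|)\Re z,\qquad \pi/4\le\arg z\le\pi/2 .
\end{equation}
The restriction of the law of $X$ to $(\ell,\infty)$ has the $C^\infty$ density
\begin{equation}\label{ray}
f(x)=\frac1\pi\Im\int_\Lambda M(z)e^{-xz}\,dz .
\end{equation}
\end{proposition}

\begin{proof}
In the sector we have $\Re z^2\le0$. In case (b) each factor of $M$ therefore has modulus at most $1$, and we take $\ell(r)=0$. In case (a),
\[
\Re\frac{z^2}{t-z}=\frac{t\Re z^2-|z|^2\Re z}{|t-z|^2}\le-\frac{|z|^2\Re z}{(t+|z|)^2},
\]
and we take $\ell(r)=d-\int r^2(t+r)^{-2}t^{-2}\eta(t)\,dt$.

Let $\psi$ be real and smooth, with compact support in $[x_0,\infty)$ for some $x_0>\ell$, and put $\hat\psi(z)=\int\psi(x)e^{-xz}dx$. Fourier inversion gives $\E\psi(X)=\pi^{-1}\Im\int_0^{i\infty}M\hat\psi\,dz$. Since $|\hat\psi(z)|\le C|z|^{-2}e^{-x_0\Re z}$ for $\Re z\ge0$, the integrand is $O(|z|^{-2})$ in the sector, and the path can be rotated to $\Lambda$. On $\Lambda$ the function $M(z)e^{-xz}$ decays exponentially, uniformly for $x\ge x_0$. Fubini's theorem now gives (\ref{ray}), which can be differentiated under the integral sign.
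\end{proof}

The partial sums of the \emph{residue series} are
\[
S_R(x)=-\sum_{0<p<R}\ \Res_{z=p}\,M(z)e^{-xz},
\]
where $p$ runs over the distinct poles of $M$. For $M=h/g$, where $g$ has simple zeros, these are the partial sums of (\ref{FU}). A multiple pole $p$ contributes a polynomial times $e^{-px}$.

\begin{definition}\label{rep}
Let $\sigma\ge\ell$. The residue series \emph{represents $f$ on $(\sigma,\infty)$} if there is a sequence $R_k\uparrow\infty$ such that, for each real $x_*>\sigma$ and each $j\ge0$, all sufficiently large $k$ satisfy
\[
\big|f^{(j)}(x)-S_{R_k}^{(j)}(x)\big|\le2^{-k}e^{-x}\qquad\text{for all }x\ge x_* .
\]
\end{definition}

Thus one grouping serves for all $x>\sigma$. The grouped series converges absolutely, and uniformly on closed half-lines. It can be differentiated term by term, and it can be integrated term by term to give $P(X>x)$.

\section{Fundamental lemmas}

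We write $B(z,r)$ for an open disc and $dA$ for area measure. Fix $x_0\in\R$ and put
\[
G(z)=F(z)-x_0z,\qquad u(z)=\log|M(z)|-x_0\Re z .
\]
The function $u:\C\to[-\infty,\infty]$ is continuous and equals $\Re G$ off the real axis. Constants $C$, and the meaning of ``large'', may depend on $M$ and $x_0$.

For $t>0$ we have $|t-z|\ge t|\Im z|/|z|$ and $\int_{|z|<\rho}|t-z|^{-1}dA\le4\pi\rho^2/t$. So (\ref{F}) gives, for $|z|\ge1$ and $\rho\ge1$,
\begin{equation}\label{crude}
|G(z)|\le\frac{C|z|^3}{|\Im z|},\qquad\int_{|z|<\rho}|u|\,dA\le C\rho^4 .
\end{equation}
Suppose that $r=|w|$ is large and $\Im w\ge r^{-4}$. Then $|G|\le Cr^7$ on $B(w,r^{-4}/2)$, and Cauchy's estimates yield
\begin{equation}\label{cauchy}
|G'|\le Cr^{11},\quad|G''|\le Cr^{15}\quad\text{on }B(w,r^{-4}/4);
\qquad u\le u(w)+1\quad\text{on }B(w,r^{-12}).
\end{equation}

The first lemma shows how to reach the real axis from a nearby point, however densely the poles are packed.

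\begin{lemma}\label{descent}
Let $z_0=\xi+ir^{-4}$, where $\xi>0$ and $r=|z_0|$ is large, and suppose $u(z_0)\le0$. Put $Q=\{|z-\xi|<1,\ \Im z>0\}$. There is a rectifiable path $\gamma$ from $z_0$ to a real point $R$, contained in $Q$ except for its endpoint, such that
\[
u(R)\le4\qquad\text{and}\qquad\int_\gamma e^u\,|dz|\le Cr^8 .
\]
\end{lemma}

\begin{proof}
We follow a line of steepest descent, after adding a term which confines it to $Q$. Let
\[
P(z)=\frac{i}{z-\xi-1}+\frac{i}{z-\xi+1}.
\]
Then $\Re P>0$ in $Q$, and $\Re P=1/\Im z$ on the open semicircle that bounds $Q$. Also $\Re P(z_0)<2r^{-4}$ and $|P'(z_0)|\ge1$. Choose $A\in\{r^4,2r^4\}$ so that $H=G+AP$ satisfies $|H'(z_0)|\ge1$. By (\ref{crude}),
\begin{equation}\label{H}
u\le\Re H\ \text{ in }Q,\qquad\Re H(z_0)<4,\qquad
\Re H\ge\frac{r^4-Cr^3}{\Im z}\ge5\ \text{ on the semicircle}.
\end{equation}
By (\ref{cauchy}), $|H'-H'(z_0)|\le1/2$ on $B=B(z_0,r^{-16})$. Hence $|H(z)-H(z')|\ge|z-z'|/2$ on $\overline B$, and $H(B)$ contains $B(H(z_0),\delta)$ with $\delta=r^{-16}/2$.

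For $-\delta<\tau<\delta$ let $Z_\tau(s)$, $0\le s<s_\tau$, be the maximal solution of $\dot Z=-1/H'(Z)$ in $\{z\in Q:H'(z)\ne0\}$ which starts at the point of $B$ where $H=H(z_0)+i\tau$. Then
\[
H(Z_\tau(s))=H(z_0)+i\tau-s .
\]
By continuous dependence on initial data, the points $H(z_0)+i\tau-s$ with $0<s<s_\tau$ form an open set, on which $Z_\tau(s)$ defines a continuous right inverse of $H$. This inverse is holomorphic and injective, so $\iint|\dot Z_\tau(s)|^2\,ds\,d\tau$ is at most the area $\pi/2$ of $Q$. The Cauchy--Schwarz inequality gives
\[
\int_{-\delta}^{\delta}\int_0^{s_\tau}e^{-s}|\dot Z_\tau(s)|\,ds\,d\tau\le\sqrt{\pi\delta/2}<2\sqrt\delta .
\]
Therefore the inner integral is at most $\delta^{-1/2}$ for a set of $\tau$ of positive measure. Since $H$ has countably many critical values, we can choose such a $\tau$ for which the line $H(z_0)+i\tau+\R$ contains none of them. On this trajectory $u\le4-s$ by (\ref{H}), so $\int e^u|dz|\le e^4\delta^{-1/2}\le Cr^8$.

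If $s_\tau<\infty$, the trajectory has finite length and converges to a point $R\in\overline Q$. This point is not in $Q$, by maximality and the choice of $\tau$. It is not on the open semicircle, by (\ref{H}). So $R$ is real, and $u(R)\le4$.

If $s_\tau=\infty$, then $u\to-\infty$ along the trajectory, and any cluster point $R$ is a zero of $M$, hence real. We stop the trajectory inside a disc around $R$, of radius at most $1$, on which $u\le0$, and we finish with a segment to $R$.

In both cases we begin with the segment from $z_0$ to $Z_\tau(0)$, on which $u\le1$ by (\ref{cauchy}).
\end{proof}

Now let $x_0>\ell$. By (\ref{sector}) there is $T_0\ge2$ such that $u<0$ on $\{|z|>T_0,\ \pi/4\le\arg z<\pi/2\}$. For $T\ge T_0$ let $V_T$ be the component of the open set
\[
\{z:\ |z|>T,\ 0<\arg z<\pi/2,\ u(z)<0\}
\]
which contains $\{|z|>T,\ \pi/4\le\arg z<\pi/2\}$. We call $x_0$ \emph{admissible} if every $V_T$, $T\ge T_0$, contains a point with $\Im z\le|z|^{-4}$.

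\begin{lemma}\label{contour}
Let $\ell\le\sigma<\infty$. If every $x_0>\sigma$ is admissible, then the residue series represents $f$ on $(\sigma,\infty)$.
\end{lemma}

\begin{proof}
Fix $x_0>\sigma$ and a large $T$. Take a path in $V_T$ from $\Lambda$ to a point with $\Im z\le|z|^{-4}$. Stop it at the first point $z_0$ with $\Im z_0=|z_0|^{-4}$, and keep only the part $\beta$ which follows its last visit $w_0$ to $\Lambda$. On $\beta$ we have $u<0$, $|z|>T$, $\Im z\ge|z|^{-4}$ and $\arg z\le\pi/4$.

We first replace $\beta$ by a polygon of controlled length. Say that $w,w'$ are \emph{linked} if $|w-w'|<\max(|w|^{-12},|w'|^{-12})$. By compactness there are finite chains $w_0,w_1,\dots,w_J=z_0$ of points of $\beta$ in which consecutive points are linked. Take one with $J$ minimal. Then non-consecutive points are not linked, so no point of the plane lies in more than two of the discs $B_i=B(w_i,|w_i|^{-12}/2)$. By (\ref{cauchy}), the polygon $\gamma_1$ through the $w_i$ lies in the upper half-plane and $u\le1$ on it. Thus
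\[
\int_{\gamma_1}e^u|z|^{-15}|dz|\le C\sum_i|w_i|^{-27}\le C\sum_i\int_{B_i}|z|^{-3}dA\le C\int_{|z|>1}|z|^{-3}dA .
\]
Continue $\gamma_1$ by the path of Lemma \ref{descent}. We obtain a path $\gamma$ from $w_0$ to a real point $R$ which is not a pole. Let $\Lambda'$ be the part of $\Lambda$ beyond $w_0$. Both $\gamma$ and $\Lambda'$ lie in $\{|z|\ge T/2,\ \Re z\ge|z|/2\}$, and on both the integral of $e^u|z|^{-15}|dz|$ is bounded independently of $T$.

The segment $[0,w_0]$ followed by $\gamma$, together with its reflection in the real axis, is a closed contour. It winds once around the poles in $(0,R)$ and around no others. The residue theorem gives
\[
S_R(x)=\frac1\pi\Im\Big(\int_0^{w_0}+\int_\gamma\Big)M(z)e^{-xz}dz .
\]
Subtract this from (\ref{ray}) and differentiate. For $x>x_0$ and $j\ge0$ we get
\begin{equation}\label{rem}
\big|f^{(j)}(x)-S_R^{(j)}(x)\big|\le\frac1\pi\Big(\int_{\Lambda'}+\int_\gamma\Big)|z|^je^{u(z)-(x-x_0)\Re z}|dz|
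\le C\sup_{r\ge T/2}r^{15+j}e^{-(x-x_0)r/2},
\end{equation}
where $C$ does not depend on $T$, $j$ or $x$.

Finally choose $x_k\downarrow\sigma$ with $x_k>\sigma$, and apply (\ref{rem}) with $x_0=x_k$ and $T\ge8$. For $j\le k$ and $x\ge x_k+1/k$, the right-hand side multiplied by $e^x$ is at most $C_k\sup_{r\ge T/2}r^{15+k}e^{-r/(4k)}$. Take $T$ so large that this is at most $2^{-k}$ and $T/2>R_{k-1}+1$ (with $R_0=0$), and let $R_k$ be the corresponding $R$.
\end{proof}

\begin{remark}\label{cut}
Suppose that $x_0>\ell$ is not admissible, so that $V_T\subset\{\Im z>|z|^{-4}\}$ for some $T$. On $\{|z|>T,\ 0\le\arg z<\pi/2\}$ define $U=u$ on $V_T$ and $U=0$ elsewhere. Then $U$ vanishes near the real axis, and $U=u$ near every point with $\arg z\ge\pi/4$. It is continuous, because $u=0$ on the relative boundary of $V_T$. It is nonpositive, and harmonic wherever it is negative. Hence it is superharmonic in the interior.
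\end{remark}

The last lemma turns the existence of such a function into information about growth.

\begin{lemma}\label{green}
Let $m\in\{1,2\}$, and let $W$ be a real continuous function on $\{|\zeta|>T\}$ such that
\begin{enumerate}[(i)]
\item $W(\bar\zeta)=-W(\zeta)$ and $W(-\bar\zeta)=W(\zeta)$;
\item $W$ is superharmonic for $0<\arg\zeta<\pi/2$, and harmonic near each point with $\arg\zeta=0$ or $\pi/(4m)\le\arg\zeta\le\pi/2$;
\item $\int_{\rho<|\zeta|<2\rho}|W|\,dA=O(\rho^{2m+2})$ as $\rho\to\infty$.
\end{enumerate}
Put $\omega(y)=W(iy)$. There is a constant $C$ with the following property on $y\ge6T$. If $m=1$, then $\omega'(y)\le C$. If $m=2$, then $(\omega'(y)-C)/y^2$ is nondecreasing.
\end{lemma}

\begin{proof}
Take $y_1\ge6T$ and, if $m=2$, also $y_2>y_1$. Put
\[
\Phi(\zeta)=\frac1\zeta\prod_{j=1}^m\frac1{\zeta^2+y_j^2},\qquad K=-\Im\Phi .
\]
For $0<\arg\zeta\le\pi/(4m)$ the argument of $1/\Phi$ lies between $0$ and $(2m+1)\pi/(4m)<\pi$, so $K>0$ there. Moreover $K$ has the symmetries (i). By (ii), the measure $K\Delta W$ is therefore nonpositive on $\{|\zeta|>T\}$.

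Let $\rho>2y_m$. Take a smooth cutoff $0\le\chi\le1$ which equals $1$ for $3T\le|\zeta|\le\rho$ and vanishes for $|\zeta|\le2T$ and for $|\zeta|\ge2\rho$. We choose it independent of $\rho$ on the inner annulus, and with derivatives of order $j=1,2$ of size $O(\rho^{-j})$ on the outer annulus. The function $\phi=\chi W$ has compact support and is harmonic near each pole $a$ of $\Phi$. Since $1/(\pi\zeta)$ is a fundamental solution of $\bar\partial$, and $\Delta=4\bar\partial\partial$,
\[
\big\langle\Delta\phi,(\zeta-a)^{-1}\big\rangle=-4\pi\,\partial\phi(a).
\]
We have $\partial\phi(0)=0$ and, by (i), $\partial\phi(\pm iy_j)=-\frac i2\omega'(y_j)$. The residue of $\Phi$ at $\pm iy_j$ is $-1/(2y_j^2\Pi_j)$, where $\Pi_j=\prod_{l\ne j}(y_l^2-y_j^2)$. Expanding $\Phi$ in partial fractions, and then using the product rule for $\Delta(\chi W)$, we find
\[
2\pi\sum_{j=1}^m\frac{\omega'(y_j)}{y_j^2\Pi_j}=\langle\Delta\phi,K\rangle
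=\int\chi K\,d(\Delta W)-\int W\,(2\nabla\chi\cdot\nabla K+K\Delta\chi)\,dA .
\]
The first integral is nonpositive. On the outer annulus the bracket is $O(\rho^{-2m-3})$, so by (iii) its contribution tends to $0$ as $\rho\to\infty$. On the inner annulus $K$ and $\nabla K$ are $O(\prod y_j^{-2})$, uniformly in the $y_j$. Hence
\[
\sum_{j=1}^m\frac{\omega'(y_j)}{y_j^2\Pi_j}\le C\prod_{j=1}^my_j^{-2}.
\]
For $m=1$ this is the assertion. For $m=2$, multiplication by $y_2^2-y_1^2$ gives
\[
\frac{\omega'(y_1)}{y_1^2}-\frac{\omega'(y_2)}{y_2^2}\le C\Big(\frac1{y_1^2}-\frac1{y_2^2}\Big).\qedhere
\]
\end{proof}

\section{Expansion of the density functions}

We begin with the main result. It makes no assumption on the spacing of the $a_n$ or the $b_n$.

\begin{theorem}\label{main}
In case (a), under (\ref{var}), suppose that $L=\liminf_{s\to\infty}s^{-3/2}\log M(-s)$ is finite, and put
\[
\sigma=\liminf_{s\to\infty}\frac{Ls^{3/2}-\log M(-s)}{s}\in[\ell,\infty].
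\]
Then the residue series represents $f$ on $(\sigma,\infty)$.

If $L=0$, then $\sigma=\ell$, so the expansion holds on the whole interior of the support. This is the case under either of the conditions
\begin{equation}\label{suff}
n=o\big(a_n^{3/2}\big)\qquad\text{or}\qquad\sum_{n=1}^\infty\big(a_n^{-3/2}-b_n^{-3/2}\big)<\infty .
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{F}), $\log M(-s)\ge-ds$, so $L\ge0$. Proposition \ref{exist} then shows that $\sigma\ge\ell$, with equality if $L=0$. There is nothing to prove if $\sigma=\infty$. By Lemma \ref{contour} it suffices to show that if $x_0>\ell$ is not admissible, then $x_0\le\sigma$.

Take $U$ from Remark \ref{cut}. Extend it to $\{|z|>T\}$ by setting $U=u$ for $\pi/2\le\arg z\le\pi$ and $U(\bar z)=U(z)$. Since $u$ is harmonic off the positive axis, the function
\[
W(\zeta)=\operatorname{sgn}(\Im\zeta)\,U(\zeta^2),\qquad|\zeta|>\sqrt T,
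\]
satisfies (i) and (ii) of Lemma \ref{green} with $m=2$. It also satisfies (iii), because $|U|\le|u|$ and (\ref{crude}) give
\[
\int_{\rho<|\zeta|<2\rho}|W|\,dA\le C\rho^{-2}\int_{|z|<4\rho^2}|u|\,dA\le C\rho^6 .
\]
Here $\omega(y)=\log M(-y^2)+x_0y^2$. By the lemma, $(\omega'(y)-C)/y^2$ increases to a limit $3L'\le\infty$. Then $\omega(y)/y^3\to L'$, and so $L'=L$. Therefore $\omega'(y)\le3Ly^2+C$ for large $y$. Integrating and putting $s=y^2$, we obtain
\[
\log M(-s)+x_0s\le Ls^{3/2}+O(\sqrt s),
\]
which gives $x_0\le\sigma$.

It remains to consider (\ref{suff}). By (\ref{F}),
\[
\frac{\log M(-s)+ds}{s^{3/2}}
=\int_0^\infty\frac{\eta(s\tau)}{(s\tau)^{3/2}}\,\frac{d\tau}{\sqrt\tau\,(1+\tau)}
=\int_0^\infty\frac{\sqrt{st}}{s+t}\,\frac{\eta(t)}{t^{5/2}}\,dt .
\]
Under the first condition, $\eta(t)t^{-3/2}$ is bounded and tends to $0$ at infinity. Under the second, $\eta(t)t^{-5/2}$ is integrable. In both cases dominated convergence gives $L=0$.
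\end{proof}

\begin{remarks}
\hspace{0pt}
\begin{enumerate}[\bf 1)]
\item The first condition in (\ref{suff}) holds whenever the $a_n$ are the zeros of an entire function of order less than $3/2$. The second does not restrict the growth of the $a_n$. For example, it holds if $b_n\le a_{n+N}$ for a fixed $N$, however slowly $a_n$ tends to infinity.
\item There is also a purely probabilistic sufficient condition: $L=0$ if $x^{-3}\log P(X\le-x)\to-\infty$ as $x\to\infty$. This follows from $M(-s)\le1+\int_0^\infty se^{sx}P(X\le-x)\,dx$.
\item At any $x>\sigma$ where the ungrouped series converges, its sum is $f(x)$, since a subsequence of its partial sums tends to $f(x)$.
\end{enumerate}
\end{remarks}

The same lemmas settle the symmetric case. Put
\begin{equation}\label{kappa}
\kappa=\liminf_{t\to\infty}\frac{-\log|\varphi(t)|}{t\log t}\in[0,\infty].
\end{equation}

\begin{theorem}\label{sym}
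In case (b), under (\ref{var}), suppose that $\kappa<\infty$. Then the residue series represents $f$ on $(\pi\kappa/2,\infty)$. Thus the density of $X$ is $\lim_kS_{R_k}(|x|)$ for $|x|>\pi\kappa/2$. If $n=o(a_n\log a_n)$, this holds for all $x\ne0$.
\end{theorem}

\begin{proof}
Suppose that $x_0>0$ is not admissible. Take $U$ from Remark \ref{cut}, with $U=u$ on the imaginary axis. In the closed first quadrant, for $|z|>T$, put
\[
W(z)=U(z)+\frac{2x_0}{\pi}\Im(z\log z),
\]
and extend $W$ by the symmetries (i) of Lemma \ref{green}. Near the positive axis $W=\frac{2x_0}\pi\Im(z\log z)$, which is harmonic and odd under conjugation. For $\pi/4\le\arg z\le\pi/2$,
\[
W(z)=\log|M(z)|+\frac{2x_0}{\pi}\Im\big(z\log(z/i)\big).
\]
This expression is harmonic in the upper half-plane and invariant under $z\mapsto-\bar z$. So (ii) holds with $m=1$, and (iii) follows from (\ref{crude}). The lemma gives, for large $y$,
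\[
\omega(y)=\log\varphi(y)+\frac{2x_0}\pi\,y\log y\le Cy .
\]
Hence $x_0\le\pi\kappa/2$, and Lemma \ref{contour} applies.

If $n=o(a_n\log a_n)$, then $\eta(t)=o(t\log t)$, and
\[
-\log\varphi(y)=\int_0^\infty\frac{2\eta(y\tau)}{\tau(1+\tau^2)}\,d\tau=o(y\log y)
\]
by dominated convergence. So $\kappa=0$.
\end{proof}

\subsection{Infinite convolutions of exponential densities}

When there is no numerator we can prove a converse, and the poles may have either sign. Let $(p_n)$ be an infinite sequence of nonzero real numbers with $\sum p_n^{-2}<\infty$, and let
\begin{equation}\label{PF}
M(z)=e^{dz}\prod_{n=1}^\infty\frac{e^{-z/p_n}}{1-z/p_n},\qquad
\sigma_+=\liminf_{r\to\infty}\frac{\log|M(r)|}{r}.
\end{equation}
The corresponding law is a convolution of shifted positive and negative exponential laws. It has a smooth log-concave density $f$ on $\R$, with mean $d$ and variance $\sum p_n^{-2}$ (see \cite{HW}). Clearly $f\le|p_1|$. We shall use the fact that a log-concave density with variance $v$ is at least $1/(8\sqrt v)$ at its mean \cite[Lemma 5.5]{LV}.

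\begin{proposition}\label{exact}
Let $M$ be as in (\ref{PF}).
\begin{enumerate}[(i)]
\item There is a sequence $R_k\to\infty$ such that $S_{R_k}(x)\to f(x)$ for all $x>\sigma_+$.
\item If infinitely many $p_n$ are positive and $x<\sigma_+$, then $|S_R(x)|\to\infty$ as $R\to\infty$. So no grouping of the series converges at $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $r>0$ is not a pole, then $M(r+z)/M(r)$ again has the form (\ref{PF}), with poles $p_n-r$. Its density $q_r$ has mean $M'(r)/M(r)$ and variance $v(r)=\sum(p_n-r)^{-2}$. Also
\begin{equation}\label{vert}
|M(r+iy)|=|M(r)|\prod_n\Big(1+\frac{y^2}{(p_n-r)^2}\Big)^{-1/2}.
\end{equation}
Comparing with $y=1$, we see that $M$ is $O(y^{-2})$ as $|y|\to\infty$, uniformly in vertical strips. Shifting the line of Fourier inversion to $\Re z=r$ gives the classical remainder formula
\[
f(x)-S_r(x)=M(r)e^{-xr}q_r(x).
\]
Since $q_r\le|p_1-r|$, part (i) follows by taking non-poles $R_k$ along which the lower limit $\sigma_+$ is attained.

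For (ii), fix $x<x_0<\sigma_+$. Given a large $R$, let $p<R\le p'$ be consecutive distinct poles. On $(p,p')$ the function $M'/M$ increases from $-\infty$ to $\infty$, so it equals $x$ at some point $r$. Then $S_r=S_R$, the mean of $q_r$ is $x$, and $r\to\infty$ with $R$. Choose $\varepsilon>0$ so that $z_0=r+i\varepsilon$ satisfies $\varepsilon=|z_0|^{-4}$. By (\ref{vert}), $|M(r)|\ge\varepsilon\sqrt{v(r)}\,|M(z_0)|$. Hence
\[
|f(x)-S_R(x)|\ge\frac{|M(r)|e^{-xr}}{8\sqrt{v(r)}}\ge\frac\varepsilon8\,e^{u(z_0)}e^{(x_0-x)r}.
\]
The proof of Lemma \ref{descent} uses only that $M$ is meromorphic with real zeros and poles and satisfies the first bound in (\ref{crude}). This bound holds for (\ref{PF}), as one sees by treating positive and negative poles separately. Since $x_0<\sigma_+$, we have $u>4$ at all large real points, so the lemma forces $u(z_0)>0$ for large $r$. As $\varepsilon\sim r^{-4}$, part (ii) follows.
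\end{proof}

\begin{theorem}\label{two}
Let $M$ be as in (\ref{PF}), and suppose that the number $\kappa$ in (\ref{kappa}) is finite. There are sequences $R_k,R_k'\to\infty$ and a possibly empty interval $I$, of length at most $\pi\kappa$, such that at each $x\notin I$ at least one of the formulas
\[
f(x)=-\lim_k\sum_{0<p<R_k}\Res_{z=p}M(z)e^{-xz},\qquad
f(x)=\lim_k\sum_{-R_k'<p<0}\Res_{z=p}M(z)e^{-xz}
\]
holds. If $\#\{n:|p_n|\le r\}=o(r\log r)$, there is at most one exceptional point.
\end{theorem}

\begin{proof}
Put $\sigma_-=-\liminf_{r\to\infty}r^{-1}\log|M(-r)|$ and $I=\{x\in\R:\sigma_-\le x\le\sigma_+\}$. Proposition \ref{exact}(i), applied to $M(z)$ and to $M(-z)$, gives the first formula for $x>\sigma_+$ and the second for $x<\sigma_-$.

Let $x'<x''$ belong to $I$. The function $M(z)M(-z)$ is of type (b) and also of type (\ref{PF}). Its constant (\ref{kappa}) is $2\kappa$, and its abscissa $\sigma_+$ is at least $x''-x'$. Theorem \ref{sym} and Proposition \ref{exact}(ii) therefore give $x''-x'\le\pi\kappa$. The counting condition implies $\kappa=0$, as in the proof of Theorem \ref{sym}.
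\end{proof}

\section{Examples}

\subsection{Quotients of Airy functions}

Let $0\le\theta<1$ and $M(z)=\Ai(-\theta z)/\Ai(-z)$. Up to scaling and reflection, this is the characteristic function for which an explicit distribution is left open in \cite[Section 2]{FU}. By Hadamard's theorem it is of type (a), with $a_n=\alpha_n\asymp n^{2/3}$ and $b_n=\alpha_n/\theta$. The asymptotics of the Airy function give
\[
\log M(-s)=\tfrac23(1-\theta^{3/2})s^{3/2}+O(\log s),
\]
so $\sigma=0$ in Theorem \ref{main}. Hence
\[
f(x)=\sum_{n=1}^\infty\frac{\Ai(-\theta\alpha_n)}{\Ai'(-\alpha_n)}\,e^{-\alpha_nx},\qquad x>0 .
\]
No grouping is needed, because $\Ai$ is bounded on $\R$ and $|\Ai'(-\alpha_n)|\asymp n^{1/6}$. For $\theta=0$ this is the known series $f_2$ of the introduction.

\subsection{Sharpness of the order $3/2$}

Fix $c>0$ and $\lambda\in\{0,1\}$, and let $\nu(t)=c(t^{3/2}-\lambda t^{5/4})$. Define $a_n$ by $\nu(a_n)=n$, and take $b_n=\infty$. Then $n\sim ca_n^{3/2}$ and $\ell=-\infty$. The difference $\eta-\nu$ is bounded and is $O(t^{5/4})$ at $0$. Choose $d=\int_0^\infty(\eta-\nu)t^{-2}dt$ in case (a). Then (\ref{F}) becomes
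\begin{align*}
F(z)&=\int_0^\infty\frac{z^2\nu(t)}{t^2(t-z)}\,dt+\int_0^\infty\frac{z\,(\eta-\nu)(t)}{t(t-z)}\,dt\\
&=c\pi\big((-z)^{3/2}-\lambda\sqrt2\,(-z)^{5/4}\big)+O(\log|z|),
\end{align*}
both for $z=-s$ and for $z=r+i$, as $s,r\to\infty$. Thus $L=c\pi$ and, by (\ref{vert}),
\[
\log|M(r)|\ge\log|M(r+i)|=c\pi\lambda r^{5/4}+O(\sqrt r).
\]

If $\lambda=1$, then $\sigma_+=\infty$, and by Proposition \ref{exact} every grouping diverges at every real $x$. So the condition $n=o(a_n^{3/2})$ cannot be replaced by $n\le ca_n^{3/2}$, for any $c>0$.

If $\lambda=0$, then $\sigma=0$ and $\sigma_+\ge0$. The series represents $f$ on $(0,\infty)$, and every grouping diverges for $x<0$. So the half-line in Theorem \ref{main} cannot be enlarged in general, for any value $0<L<\infty$.

\subsection{Sharpness of the constant $\pi/2$}

In case (b), take $\nu(t)=ct\log t$ with $c>0$, define $a_n$ by $\nu(a_n)=n$, and let $b_n=\infty$. Now $\eta-\nu$ is bounded and is $O(t|\log t|)$ at $0$. From $\int_0^\infty(t^2+y^2)^{-1}\log t\,dt=\pi(\log y)/(2y)$ and analytic continuation we get
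\[
F(z)=i\pi cz\log(z/i)+O(\log|z|),
\]
both for $z=iy$ and for $z=r+i$, as $y,r\to\infty$. Hence $\kappa=\pi c$ and $\sigma_+\ge\pi^2c/2=\pi\kappa/2$. By Proposition \ref{exact}, no subsequence of $S_R(|x|)$ converges when $|x|<\pi\kappa/2$. So the constants in Theorems \ref{sym} and \ref{two} are optimal, and $o(a_n\log a_n)$ cannot be replaced by $O(a_n\log a_n)$.

\subsection{The need for grouping}\label{ex-group}

Let
\[
g(z)=\prod_{k=1}^\infty\Big(1-\frac z{k^2}\Big)\Big(1-\frac z{k^2+e^{-k^3}}\Big),\qquad
h(z)=\frac{\cos(\pi\sqrt z)}{1-4z}.
\]
Both functions have order $1/2$, take the value $1$ at the origin, and have simple positive zeros. Moreover $a_n\le n^2+1<(n+\frac12)^2=b_n$. So all the hypotheses of \cite[Theorem 4.1]{FU} hold.

Since $|g(z)|\le e^{2\pi\sqrt{|z|}}$, Cauchy's estimates give $|g''|\le Ce^{2\pi k}$ on $[k^2,k^2+1]$. By Rolle's theorem $g'$ vanishes in $(k^2,k^2+e^{-k^3})$, so $|g'(k^2)|\le Ce^{2\pi k-k^3}$. As $|h(k^2)|=1/(4k^2-1)$, it follows that
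\[
\Big|\frac{h(k^2)}{g'(k^2)}\Big|\,e^{-k^2x}\longrightarrow\infty\qquad\text{for every real }x .
\]
Thus the ungrouped series (\ref{FU}) diverges everywhere. By Theorem \ref{main}, a suitable grouping of it converges to the density for all $x>0$.

\end{document}
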